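\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\G}{\boldsymbol{G}}

\begin{document}
\title{Identifiability of Binary OR Mixtures\\ from Two Independent Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In binary independent component analysis with OR mixtures (bICA), each
observed bit is the disjunction of some hidden independent bits. Nguyen and
Zheng showed that the observed distribution determines the mixing matrix and
the source probabilities up to permutation. The shortest earlier proof known to
us takes logarithms, rearranges a linear system and applies M\"obius inversion.
We give a proof with none of these steps. The event that every observation is
zero is the intersection of two independent events, and the resulting product
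yields the unknown probabilities one at a time by division. The companion
theorem, that uncorrelated outputs force a permutation matrix, then follows by
regarding two independent outputs as their own sources.
\end{abstract}

\begin{IEEEkeywords}
Boolean mixtures, identifiability, independent component analysis, random sets.
\end{IEEEkeywords}

\section{Introduction}
Source separation asks for the independent causes behind a set of mixed
signals. It is well posed only if the distribution of the signals determines
those causes. In the bICA model of Nguyen and Zheng~\cite{NZ}, the causes are
independent binary sources $y_1,\ldots,y_n$ with $p_j=P(y_j=1)$, and one observes
\begin{equation}
x_i=\bigvee_{j=1}^{n}(g_{ij}\wedge y_j),\qquad i\in[m]=\{1,\ldots,m\},
\label{eq:model}
\end{equation}
abbreviated $\xx=\G\otimes\yy$. The number $n$, the binary matrix $\G=(g_{ij})$
and the vector $p$ are all unknown, and $n$ may exceed $m$.

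The model can also be read in terms of sets. Call $A_j=\{i:g_{ij}=1\}$ the
\emph{footprint} of source $j$. Then $X=\{i:x_i=1\}$ is the union of the
footprints of the active sources. For nonempty $A\subseteq[m]$, the probability
that all sources with footprint $A$ are silent is
\[
q_A=\prod_{j:\,A_j=A}(1-p_j),
\]
where an empty product is $1$. A model is \emph{reduced} if the columns of $\G$
are distinct and nonzero and $0<p_j<1$ for all $j$. Identifiability
in~\cite{NZ} is understood under these conventions. Table~\ref{tab:notation}
collects the symbols.

This paper gives short proofs of both structural results of~\cite{NZ}. First,
we prove the main one, that a reduced model is determined up to permutation by
the distribution of $\xx$. The proof is constructive and uses no outside
theorem. Second, we deduce the theorem on uncorrelated mixtures
\cite[Theorem~1]{NZ}, supplying hypotheses that its printed statement needs.
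Finally, we read off which distributions are OR mixtures and how to compute
their components. The results are known, and the contribution is the argument.

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:property}
contains ours. Section~\ref{sec:inference} carries out the recovery, and
Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{c|l}
\hline\hline
$m,\ n$ & numbers of outputs and of sources\\
$\G,\ p$ & mixing matrix and source probabilities\\
$A_j$ & set of outputs fed by source $j$\\
$X$ & random set of outputs equal to $1$\\
$q_A$ & probability that all sources with footprint $A$ are silent\\
\hline\hline
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}
In~\cite[Section~III]{NZ}, Nguyen and Zheng recover the source with footprint
$A$ by induction on $|A|$, an order that we keep. They work with $P(X=A)$, which
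requires a sum over all families of smaller footprints whose union is $A$. Their
theorem on uncorrelated mixtures has a separate proof through three lemmas,
modeled on Yeredor's treatment of XOR mixtures~\cite{Yeredor}. Their algorithm,
a two-branch recursion on $m$, rests on the fact that conditioning an output to
be zero leaves the sources that do not feed it undisturbed \cite[Lemma~4]{NZ}.
The same idea lies behind our Lemma~\ref{lem:split}.

In~\cite{FGS}, Forsstr\"om, Gantert and Steif study the same model under the
name of Poisson representable processes. Their Lemma~2.12 is the closest work to
ours and the simplest earlier proof that we know. They express the logarithm of
each probability $P(X\cap I=\emptyset)$ as a linear form in the intensities
$-\log q_A$. They then subtract each equation from the one for $I=[m]$, pass to
complements, and invoke the M\"obius inversion theorem. Our identity
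\eqref{eq:split} is the exponential of one of their intermediate equations, so
the identity itself is not new. We obtain it directly as a statement of
independence, which removes the steps before it, and we solve it for its last
factor, which removes the inversion after it. Solving a triangular system in
this way is a standard device, more elementary than the inversion formula. They
also show that pairwise independence implies joint independence, by a separate
correlation identity \cite[Proposition~2.8, Corollary~2.9]{FGS}.

Versions of the uniqueness statement predate bICA. Once all sets are
complemented, it is the uniqueness of the decomposition of a separable support
function in Shafer's theory of evidence~\cite{Shafer}. Smets~\cite{Smets}
extended that decomposition, with weights given by M\"obius inversion, and
Chaveroche \emph{et al.}~\cite{CDC} evaluate such transforms on reduced families
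of sets. In network tomography, Nguyen and Thiran~\cite{NT} show that the
probabilities are identifiable for a known matrix with distinct columns, and
Ghita \emph{et al.}~\cite{GAT} allow correlated groups of sources. More
recently, Lin and Xu~\cite{LX} characterize the identifiable matrices when $n$
is given and the sources may be dependent, which is a different problem.

We cite the works in the last paragraph for their results. Our step-by-step
comparison, in Table~\ref{tab:compare}, is with \cite{NZ} and~\cite{FGS}. The
saving over~\cite{FGS} is the smaller of the two, since that proof is already
short. It also produces a closed formula, which identifiability does not need.

\begin{table*}[t]
\caption{Comparison of proofs}
\label{tab:compare}
\centering
\begin{tabular}{|c||p{4.4cm}|p{5cm}|p{4.4cm}|}
\hline
Proof & Starting point & Isolating one source & Uncorrelated outputs\\
\hline\hline
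\cite{NZ} & $P(X=A)$ as a sum over covers of $A$ &
base case, then induction carrying that sum & separate proof with three lemmas\\
\hline
\cite{FGS} & logarithms of all $P(X\cap I=\emptyset)$ &
two rearrangements, then M\"obius inversion & separate correlation identity\\
\hline\hline
Here & two independent events & induction by division &
uniqueness for two outputs\\
\hline
\end{tabular}
\end{table*}

\section{Properties of bICA}
\label{sec:property}
We take up the three questions raised in~\cite{NZ}, beginning with the one whose
answer settles the other two.
\begin{itemize}
\item \textbf{Identifiability:} does the distribution of $\xx$ determine the model?
\item \textbf{Independence of mixtures:} which models have uncorrelated outputs?
\item \textbf{Expressiveness:} which distributions have a model?
\end{itemize}

\medskip\noindent\textbf{Identifiability.}
The main result is the following. Its first assertion places no restriction on
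the matrix $\G$.

\begin{thm}
\label{thm:id}
Let $\xx=\G\otimes\yy$ with independent sources and $P(X=\emptyset)>0$. Then the
distribution of $\xx$ determines every $q_A$. In particular, two reduced models
with the same output distribution have the same $n$, and the same $\G$ and $p$
up to a common permutation of the sources.
\end{thm}

One observation is needed.

\begin{lem}
\label{lem:split}
For every $A\subseteq[m]$,
\begin{equation}
P(X=\emptyset)=P(X\subseteq A)\prod_{\emptyset\neq B\subseteq A}q_B .
\label{eq:split}
\end{equation}
\end{lem}
\begin{IEEEproof}
We have $X=\emptyset$ exactly when the sources with $A_j\not\subseteq A$ are all
silent and the sources with $\emptyset\neq A_j\subseteq A$ are all silent. These
two events involve different sources, so they are independent. The first is the
event $X\subseteq A$, and the probability of the second is the product
in~\eqref{eq:split}.
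\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:id}]
The left side of \eqref{eq:split} is nonzero, so every factor on the right is
nonzero. Division therefore expresses $q_A$ through the distribution of $X$ and
the $q_B$ with $B\subsetneq A$. By induction on $|A|$, the distribution
determines every $q_A$.

A reduced model has $P(X=\emptyset)=\prod_j(1-p_j)>0$, and it consists of
exactly one source, of probability $1-q_A$, for each set $A$ with $q_A<1$. It is
thus determined up to the order of its sources.
\end{IEEEproof}

The positivity assumption cannot be dropped, since a source that is always
active and feeds every output hides all the others.

\medskip\noindent\textbf{Independence of mixtures.}
The next statement covers Theorem~1 and Corollary~1 of~\cite{NZ}.

\begin{thm}
\label{thm:perm}
Let $\xx=\G\otimes\yy$ with independent sources. Suppose that
\begin{enumerate}
\item $0<P(x_i=1)<1$ for every $i$, and
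\item the covariance matrix of $\xx$ is diagonal.
\end{enumerate}
Then each source with $p_j>0$ feeds at most one output, and $x_1,\ldots,x_m$ are
jointly independent. If the model is reduced, then $m=n$ and $\G$ is a
permutation matrix.
\end{thm}
\begin{IEEEproof}
Fix $k\neq l$. Being binary and uncorrelated, $x_k$ and $x_l$ are independent,
and so $P(x_k=x_l=0)>0$. The pair $(x_k,x_l)$ now has two models. One is given
by rows $k,l$ of $\G$. In the other, $x_k$ and $x_l$ are themselves the sources
and the matrix is the identity. The second model has $q_{\{k,l\}}=1$, hence by
Theorem~\ref{thm:id} so does the first. That is, every source feeding both
outputs has $p_j=0$.

Up to a null event, the outputs are therefore functions of disjoint sets of
sources, so they are jointly independent. In a reduced model, the columns of
$\G$ are then distinct unit vectors. All $m$ unit vectors occur, because
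$P(x_i=1)>0$ for each $i$.
\end{IEEEproof}

In~\cite{NZ} the permutation conclusion is printed without the assumption that
the model is reduced, and in that form it is false. The matrices
\[
\begin{bmatrix}1&0&1\\0&1&0\end{bmatrix},\qquad
\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad
\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}
\]
all satisfy conditions 1) and 2), with $p=(\frac12,\frac12,\frac12)$ for the
first two and $p=(\frac12,\frac12,0)$ for the third. So repeated columns, zero
columns and sources with $p_j=0$ must each be excluded. We have assumed nothing
more, since condition 1) already forces $p_j<1$ for every nonzero column.

\medskip\noindent\textbf{Expressiveness.}
For data generated by \eqref{eq:model}, a decomposition exists by hypothesis.
Now let $X$ be any random subset of $[m]$ with $P(X=\emptyset)>0$. For nonempty
$A$, in order of increasing size, define positive numbers
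\begin{equation}
\hat q_A=\frac{P(X=\emptyset)}
{P(X\subseteq A)\prod_{\emptyset\neq B\subsetneq A}\hat q_B}.
\label{eq:rec}
\end{equation}
They decide whether a decomposition exists, as in
\cite[Lemmas~2.11 and~2.12]{FGS}.

\begin{cor}
$X$ is distributed as an OR mixture of independent sources if and only if
$\hat q_A\le1$ for every nonempty $A$.
\end{cor}
\begin{IEEEproof}
For an OR mixture, Lemma~\ref{lem:split} gives $\hat q_A=q_A\le1$. Conversely,
let $X'$ be the mixture with one source of probability $1-\hat q_A$ for each
nonempty footprint $A$. Both $X$ and $X'$ satisfy \eqref{eq:split} with the
factors $\hat q_B$, the former by \eqref{eq:rec} and the latter by
Lemma~\ref{lem:split}. Taking $A=[m]$ gives $P(X=\emptyset)=P(X'=\emptyset)$,
and then $P(X\subseteq A)=P(X'\subseteq A)$ for all $A$. Since
$P(X=A)=P(X\subseteq A)-\sum_{B\subsetneq A}P(X=B)$, and likewise for $X'$, the
two distributions agree by induction on $|A|$.
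\end{IEEEproof}

\section{Inference of the Components}
\label{sec:inference}
\noindent\textbf{An example.}
The two-output example in \cite[Section~IV]{NZ} gives the sets $\emptyset$,
$\{1\}$, $\{2\}$, $\{1,2\}$ the probabilities $0.4$, $0.1$, $0$, $0.5$. From
\eqref{eq:rec},
\begin{gather*}
q_{\{1\}}=\frac{0.4}{0.5}=0.8,\qquad q_{\{2\}}=\frac{0.4}{0.4}=1,\\
q_{\{1,2\}}=\frac{0.4}{1\cdot0.8\cdot1}=0.5 .
\end{gather*}
Hence there are two sources, with footprints $\{1\}$ and $\{1,2\}$ and
probabilities $0.2$ and $0.5$. This is the generating model.

\medskip\noindent\textbf{Computational cost.}
Consider an OR mixture with $P(X=\emptyset)>0$. If $q_A<1$, then
$P(X=A)\ge(1-q_A)\prod_{B\neq\emptyset,A}q_B>0$. So \eqref{eq:rec} need only
visit the values that $X$ takes with positive probability, all other factors
being $1$. If there are $s$ such values, the reduced model is recovered from
their exact probabilities with $O(s^2)$ inclusion tests and arithmetic
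operations.

\section{Conclusion}
\label{sec:conclusion}
We derived the identifiability of OR mixtures by splitting the all-zero event
into two independent events and dividing. The theorem on uncorrelated outputs
follows from the case of two outputs, and the same identity decides whether a
distribution with a positive all-zero probability is an OR mixture. All of this
concerns exact distributions. We make no claim about estimation from noisy or
limited samples, where a small value of $P(X=\emptyset)$ remains the obstacle
noted in~\cite{NZ}.

\end{document}
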